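\documentclass{IEEEtran}

\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tril}{tril}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Optimal Lipschitz Constants for Square-Root Kalman Factors via Triangular Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A square-root Kalman filter repeatedly replaces a wide matrix $M\in\R^{n\times m}$ by a narrower one with the same Gramian $MM^\top$.
The differential of this constraint always has a solution no larger than the perturbation of $M$.
We ask whether an actual choice of factor can be as well conditioned as this surrogate tangent, and show that none can.
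In the Frobenius norm, every map that removes even one column has Lipschitz constant at least $\sqrt2$, which the symmetric root $(MM^\top)^{1/2}$ attains.
In any unitarily invariant norm, every finite algebraic algorithm that removes a column has Lipschitz constant at least the norm of triangular truncation, and the symmetric root is within a factor of two of this bound.
For the predict step, which takes $2n$ columns to $n$, the best such algorithm has constant $\frac2\pi\ln n+O(\ln\ln n)$ in the spectral norm.
The same value is optimal among all maps when $m$ is large enough.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let a state $\mathbf{x}_t\in\R^n$ and its observation $\mathbf{y}_t$ follow the linear Gaussian model
\begin{subequations}
\label{eq:ssm}
\begin{align}
  \mathbf{x}_{t+1}&=A\mathbf{x}_t+G\mathbf{w}_t,\quad \mathbf{w}_t\sim\mathcal N(0,I_s),\\
  \mathbf{y}_t&=B\mathbf{x}_t+\mathbf{e}_t,
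\end{align}
\end{subequations}
with Gaussian errors $\mathbf e_t$.
Square-root versions~\cite{kaminski,bierman} of the Kalman filter store a factor $S_{t|t}$ of the state covariance.
Prediction produces the wider factor $M=[AS_{t|t}\;\;G]$, which must be cut back to $n$ columns without changing $MM^\top$.
The usual tool is a thin QR decomposition $M=LQ^\top$.

The triangular factor $L$ depends badly on $M$.
If $M$ has rows $(x,0,0)$ and $(1,1,0)$, its Cholesky factor has $L_{21}=\operatorname{sign}(x)$.
Corenflos~\cite{corenflos} observed that this need not affect learning: for a loss that sees only the Gramian, automatic differentiation may use any surrogate tangent $dL$ with
\begin{equation}
  dL\,L^\top+L\,dL^\top=dM\,M^\top+M\,dM^\top.
  \label{eq:gramian}
\end{equation}
One solution is $dL=dM\,Q$, the null-space term of~\cite{corenflos} without its projector.
It never amplifies a perturbation, whatever the rank of $M$ and whichever unitarily invariant norm is used.

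Can an actual factor be this well conditioned?
The question matters when the factor itself is used, for instance to place sigma points or to draw samples with common random numbers.
There is much freedom, since the factor need not be triangular and may depend on all of $M$ rather than on $MM^\top$ alone.

Earlier work treats particular factors.
The symmetric root $(MM^\top)^{1/2}$ has Lipschitz constant $\sqrt2$ in the Frobenius norm~\cite{araki}.
It has no dimension-free constant in the spectral norm~\cite{kato}, and its behaviour in other norms is governed by triangular truncation~\cite{davies,kosaki}.
A factor $\ln n$ also occurs in Cholesky perturbation bounds~\cite{edelman}.
For maps that depend only on $MM^\top$, the Frobenius lower bound $\sqrt2$ follows from the Euclidean distortion of $\R^2/\{\pm1\}$~\cite{cahill}.
We know of no earlier lower bound that covers factors depending on all of $M$.
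Such a bound must use the loss of columns, since otherwise the identity map has constant one.

We prove:
(i) that the optimal Frobenius constant is exactly $\sqrt2$ as soon as one column is removed (Section~\ref{sec:antipodal});
(ii) that, in every unitarily invariant norm, the optimal constant of a finite algebraic algorithm lies between the norm of triangular truncation and twice that norm (Section~\ref{sec:column});
and (iii) that the optimal spectral constant of a square factor is asymptotic to $\frac2\pi\ln n$, among algorithms when $m\ge2n$ and among all maps as $m\to\infty$ (Section~\ref{sec:sharp}).

\section{Square-Root Compression}
\label{sec:setting}

\begin{definition}[Compression]
Let $2\le n\le w<m$.
A \emph{compression} is a map $F:\R^{n\times m}\to\R^{n\times w}$ such that $F(M)F(M)^\top=MM^\top$ for all $M$.
It is \emph{invariant} if $F(M)$ depends only on $MM^\top$.
It is \emph{semialgebraic} if its graph is a finite Boolean combination of polynomial equations and inequalities.
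\end{definition}

A finite program that uses arithmetic, comparisons and real roots of polynomials computes a semialgebraic map.
This includes exact QR, eigenvalue and singular value decompositions, and it is what we mean by an algorithm.
We use the following standard facts~\cite{dries}.
Limits and derivatives of semialgebraic families are semialgebraic.
A semialgebraic map is $C^1$ outside a set of lower dimension.
A semialgebraic function of one variable is piecewise continuous and monotone, with finitely many pieces.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms.
The symbol $\|\cdot\|$ denotes any unitarily invariant norm on matrices with $n$ rows, that is, a symmetric gauge function of the $n$ singular values.
It is normalized by $\|uv^\top\|=|u||v|$, so that $\|\cdot\|\ge\|\cdot\|_2$.
We let $\Lip(F)\in[0,\infty]$ be the Lipschitz constant of $F$ in this norm, and set
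\begin{equation*}
  \tau_n=\max\{\|\tril(E)\|:E\in\R^{n\times n},\ \|E\|\le1\},
\end{equation*}
where $\tril$ keeps the lower triangle and the diagonal.
In the spectral and nuclear norms, $\tau_n=\frac1\pi\ln n+O(1)$~\cite{angelos,mathias}.

Our upper bounds all come from $\mathcal S(M)=(MM^\top)^{1/2}$, padded with zero columns if $w>n$.
The next statement is essentially known~\cite{araki,davies,kosaki}, and we include a proof to fix the constant.

\begin{proposition}[Symmetric root]
\label{prop:upper}
We have $\Lip(\mathcal S)\le2\tau_n$ in every unitarily invariant norm, and $\Lip(\mathcal S)\le\sqrt2$ in the Frobenius norm.
\end{proposition}

\begin{proof}
Let $M=U\diag(\sigma)Q^\top$ be a thin singular value decomposition of a full-rank matrix, and put $E=U^\top dM\,Q$.
Solving~\eqref{eq:gramian} for a symmetric tangent gives
\begin{equation*}
  (U^\top d\mathcal S\,U)_{ij}=\frac{\sigma_jE_{ij}+\sigma_iE_{ji}}{\sigma_i+\sigma_j}.
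\end{equation*}
For independent exponential variables $\xi_i$ with rates $\sigma_i$, this is the expectation of $1_{\{\xi_j\le\xi_i\}}E_{ij}+1_{\{\xi_i<\xi_j\}}E_{ji}$.
After the indices are sorted by $\xi$, each realization has the form $\tril(E)+E_-^\top$, where $E_-$ is the strictly lower part of $E$.
Its Frobenius norm is at most $\sqrt2\|E\|_F$.
Shifting the rows of $E$ up by one shows that $\|E_-\|\le\tau_n\|E\|$, so its norm is at most $2\tau_n\|E\|$.

A segment with a full-rank endpoint contains finitely many rank-deficient matrices.
Since $\mathcal S$ is continuous, these derivative bounds integrate to Lipschitz bounds.
\end{proof}

\begin{remark}
\label{rem:local}
There is no obstruction at any single full-rank matrix $M=LQ^\top$.
Complete $Q$ to an orthogonal matrix $[Q\;Q_\perp]$.
For $M'$ near $M$, set $L'=M'Q$ and $Z=L'^{-1}M'Q_\perp$.
Then $L'(I+ZZ^\top)^{1/2}$ is a smooth factor of $M'M'^\top$, and its derivative at $M$ is $dM\,Q$.
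The lower bounds below must therefore be global.
\end{remark}

\section{Lower Bounds via Gramian Differentials}
\label{sec:method}

\subsection{The Antipodal Argument}
\label{sec:antipodal}

\begin{proposition}[Frobenius optimality]
\label{prop:frobenius}
Every compression has $\Lip(F)\ge\sqrt2$ in the Frobenius norm.
\end{proposition}

\begin{proof}
Assume that $\Lip(F)$ is finite.
Let $u(t)=(\cos t,\sin t,0,\dots,0)^\top$ and let $v\in\R^m$ be a unit vector.
The Gramian of $u(t)v^\top$ forces
\begin{equation*}
  F(u(t)v^\top)=u(t)f(t,v)^\top,\qquad |f(t,v)|=1.
\end{equation*}
The function $f$ is Lipschitz and satisfies $f(t+\pi,-v)=-f(t,v)$.
Hence $v\mapsto\int_0^{2\pi}f(t,v)\,dt$ is a continuous odd map from the unit sphere of $\R^m$ to $\R^w$.
Since $w<m$, the Borsuk--Ulam theorem gives a zero $v$.

For this $v$, Wirtinger's inequality yields $\int_0^{2\pi}|\partial_tf|^2dt\ge\int_0^{2\pi}|f|^2dt=2\pi$.
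The input $u(t)v^\top$ moves at unit speed, while the output has squared speed $1+|\partial_tf|^2$.
Thus $\Lip(F)^2\ge2$.
\end{proof}

\subsection{Graded Test Matrices}

Fix a compression with $\Lip(F)\le\kappa<\infty$.
A \emph{frame} is a pair $(U,V)\in O(n)\times O(m)$ with columns $u_i$ and $v_j$.
Expectations and null sets refer to Haar probability on frames.
We test $F$ on
\begin{equation*}
  M=\sum_{i=1}^n\sigma_iu_iv_i^\top,\qquad \sigma_i=c_i\epsilon^i,\qquad \epsilon\downarrow0.
\end{equation*}
The map $(U,V,\sigma)\mapsto M$ is a submersion wherever the $\sigma_i$ are positive and distinct.
By the theorems of Rademacher and Fubini, we can therefore fix $c\in[1,2]^n$ such that, for almost every frame, $F$ is differentiable at $M$ for all $\epsilon=1/2,1/3,\dots$.
Limits involving $DF(M)$ are taken along this sequence.
Constants in $O(\epsilon)$ depend only on $n$, $m$ and $\kappa$.

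Define vectors in $\R^w$ by
\begin{equation*}
  f_i=\sigma_i^{-1}F(M)^\top u_i,\qquad
  J_i^{ab}=\bigl(DF(M)[u_av_b^\top]\bigr)^\top u_i .
\end{equation*}
The $f_i$ are orthonormal, and $J_i^{ab}$ is the response of output row $i$ to input entry $(a,b)$.
Testing $DF(M)$ on rank-one matrices gives
\begin{equation}
  \|[J_i^{a1}\cdots J_i^{am}]\|_2\le\kappa,\qquad
  \|[J_i^{1b}\cdots J_i^{nb}]\|_2\le\kappa.
  \label{eq:op}
\end{equation}
The first matrix has $w$ rows, so
\begin{equation}
  \frac1{m-n}\sum_{b=1}^m|J_i^{ab}|^2\le\eta^2,\qquad
  \eta\coloneqq\kappa\sqrt{\frac{w}{m-n}}.
  \label{eq:eta}
\end{equation}

For $a<b$, let $X_{ab}$ denote differentiation along the rotation $\dot v_a=v_b$, $\dot v_b=-v_a$.
For $a\le n$ the chain rule gives
\begin{equation}
  \sigma_iX_{ab}f_i=\sigma_aJ_i^{ab}-\sigma_bJ_i^{ba},
  \label{eq:X}
\end{equation}
where the last term is absent if $b>n$.

We first extract an entrywise multiplier from the Jacobian, using the classical device of averaging over signs.

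\begin{lemma}[Forced lower triangle]
\label{lem:multiplier}
Let $\Psi_{ij}=\langle J_i^{ij},f_j\rangle$ for $i,j\le n$.
The entrywise product satisfies $\|\Psi\circ E\|\le\kappa\|E\|$ for all $E\in\R^{n\times n}$.
Moreover, $\Psi_{ij}=1+O(\epsilon)$ for $i\ge j$.
\end{lemma}

\begin{proof}
The linear map
\begin{equation*}
  \Phi(E)=U^\top DF(M)\bigl[UE[v_1\cdots v_n]^\top\bigr]\,[f_1\cdots f_n]
\end{equation*}
has norm at most $\kappa$.
The average of $D_1\Phi(D_1ED_2)D_2$ over independent diagonal sign matrices $D_1,D_2$ is $\Psi\circ E$, which proves the first claim.

Now apply~\eqref{eq:gramian} with $L=F(M)$ and $dM=u_iv_j^\top$, and multiply by $u_i^\top$ on the left and $u_j$ on the right.
For $i=j$ this gives $\Psi_{ii}=1$.
For $i>j$ it gives $\sigma_j\Psi_{ij}+\sigma_i\langle J_j^{ij},f_i\rangle=\sigma_j$, and $\sigma_i/\sigma_j=O(\epsilon)$.
\end{proof}

The Gramian identity leaves the upper triangle of $\Psi$ free, and the surrogate $dM\,Q$ fills it with ones.
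A continuous algorithm is more constrained: it must fix row $i$ of its output before it can see the smaller rows of its input.

\begin{lemma}[Graded limit]
\label{lem:limit}
Suppose that $F$ is semialgebraic.
Then $\bar f_i=\lim_{\epsilon\downarrow0}f_i$ exists for every frame and depends only on $U,v_1,\dots,v_i$.
For almost every frame,
\begin{equation}
  J_i^{ji}\to0\quad(j<i),\qquad J_i^{ij}\to T_iv_j\quad(i<j\le m),
  \label{eq:limits}
\end{equation}
where $T_i:\{v_1,\dots,v_i\}^\perp\to\R^w$ is linear and depends only on $U,v_1,\dots,v_i$.
\end{lemma}

\begin{proof}
The limit exists and is semialgebraic because $f_i$ is bounded and semialgebraic in $(U,V,\epsilon)$.
Changing $v_{i+1},\dots,v_m$ changes $M$ by $O(\epsilon\sigma_i)$, and hence changes $f_i$ by $O(\epsilon)$.
This proves the first assertion.

We claim that $X_{ab}f_i\to X_{ab}\bar f_i$ almost everywhere.
By Fubini's theorem it suffices to consider one orbit of the rotation, parametrized rationally by $t$.
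Let $h_\epsilon(t)$ be a coordinate of $f_i$ on this orbit, with limit $h_0(t)$.
For all but finitely many $t$, the derivative $h_0'(t)$ exists, and so does $g(t)=\lim_{\epsilon\downarrow0}h_\epsilon'(t)\in[-\infty,\infty]$.

Suppose that $g\ne h_0'$ at infinitely many points.
After possibly changing the sign of $h$, there are an interval and a constant $\lambda$ with $g>\lambda>h_0'$ on that interval.
The threshold in $(0,1]$ below which every $\epsilon$ satisfies $h_\epsilon'(t)>\lambda$ is semialgebraic in $t$, so it is bounded away from zero on some subinterval $[t_1,t_2]$.
Integrating and letting $\epsilon\downarrow0$ gives $h_0(t_2)-h_0(t_1)\ge\lambda(t_2-t_1)$.
This contradicts $h_0'<\lambda$ and proves the claim.

For $j<i$, equation~\eqref{eq:X} now gives $J_i^{ji}=(\sigma_i/\sigma_j)X_{ji}f_i+O(\epsilon)\to0$.
For $j>i$, it gives $J_i^{ij}=X_{ij}f_i+O(\epsilon)\to X_{ij}\bar f_i$.
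Among the arguments of $\bar f_i$, this last rotation moves only $v_i$, with velocity $v_j$.
We may therefore take $T_i$ to be the differential of $\bar f_i$ with respect to $v_i$ on the unit sphere of $\{v_1,\dots,v_{i-1}\}^\perp$, which exists almost everywhere.
\end{proof}

\subsection{Removing a Single Column}
\label{sec:column}

\begin{proposition}[Triangular truncation is unavoidable]
\label{prop:column}
Every semialgebraic compression has $\Lip(F)\ge\tau_n$ in every unitarily invariant norm.
This holds even when $w=m-1$.
\end{proposition}

\begin{proof}
Choose $E$ of norm one and $Z$ of dual norm one with $\langle Z,\tril(E)\rangle_F=\tau_n$.
Lemma~\ref{lem:multiplier} gives $\kappa\ge\langle Z,\Psi\circ E\rangle_F$.
By Lemma~\ref{lem:limit}, letting $\epsilon\downarrow0$ yields, on a set $\mathcal G$ of frames of full measure,
\begin{equation}
  \kappa\ge\tau_n+\sum_{j=2}^n\Bigl\langle\sum_{i<j}Z_{ij}E_{ij}T_iv_j,\ \bar f_j\Bigr\rangle .
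  \label{eq:game}
\end{equation}
Let $\Pi_j$ be the orthogonal projector onto $\{\bar f_1,\dots,\bar f_{j-1}\}^\perp$, and define
\begin{equation*}
  R_j=\Pi_j\sum_{i<j}Z_{ij}E_{ij}T_i
  \quad\text{on }\{v_1,\dots,v_{j-1}\}^\perp .
\end{equation*}
Since $\Pi_j\bar f_j=\bar f_j$, the $j$th term of~\eqref{eq:game} is at least $-|R_jv_j|$.
The map $R_j$ is determined by $U,v_1,\dots,v_{j-1}$.
It sends a space of dimension $m-j+1$ into one of dimension $w-j+1$, so it has a nonzero kernel.

Call $(U,v_1,\dots,v_j)$ \emph{good} if almost all of its completions lie in $\mathcal G$.
By Fubini's theorem, almost every $(U,v_1)$ is good, and so is almost every one-vector extension of a good tuple.
Given $\delta>0$, we can thus choose $v_2,\dots,v_n$ in turn, keeping the tuple good and taking $v_j$ so close to $\ker R_j$ that $|R_jv_j|\le\delta$.
Any completion in $\mathcal G$ gives $\kappa\ge\tau_n-n\delta$.
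\end{proof}

Together with Proposition~\ref{prop:upper}, this shows that an algorithm with a dimension-free constant exists exactly when $\tau_n$ is bounded.
For the Schatten $p$-norms, this means $1<p<\infty$~\cite{gohberg}.

\section{The Sharp Constant in the Spectral Norm}
\label{sec:sharp}

In this section $w=n$ and the norm is spectral.
The derivative in Proposition~\ref{prop:upper} contains two triangular truncations, one of them transposed.
We show that both are necessary.

\subsection{Three Preliminary Estimates}

The first lemma lets us make $\eta$ in~\eqref{eq:eta} small, by reducing $n$ while keeping $m-n$ fixed.

\begin{lemma}[Deflation]
\label{lem:deflate}
For $2\le r\le n$, there is a $\kappa$-Lipschitz compression $\R^{r\times(m-n+r)}\to\R^{r\times r}$.
It can be taken semialgebraic if $F$ is, and invariant if $F$ is.
\end{lemma}

\begin{proof}
For $\rho>0$, write
\begin{equation*}
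  F\begin{pmatrix}\rho I_{n-r}&0\\0&M'\end{pmatrix}
  =\begin{pmatrix}\rho\,\Theta_\rho(M')\\F_\rho(M')\end{pmatrix}.
\end{equation*}
Then $\Theta_\rho\Theta_\rho^\top=I$, $F_\rho\Theta_\rho^\top=0$ and $F_\rho F_\rho^\top=M'M'^\top$.
The maps $F_\rho$ and $\Theta_\rho$ have Lipschitz constants at most $\kappa$ and $\kappa/\rho$.
By the Arzel\`a--Ascoli theorem, they converge along a sequence $\rho\to\infty$ to a map $F_\infty$ and a constant $\Theta_\infty$.
If $F$ is semialgebraic, the full limit exists and is semialgebraic.
Invariance also passes to the limit.
The rows of $F_\infty$ lie in the fixed $r$-dimensional space $\ker\Theta_\infty$, and we express them in an orthonormal basis of that space.
\end{proof}

The second lemma controls the upper triangle of $\Psi$ for an arbitrary Lipschitz compression.

\begin{lemma}[Mean upper triangle]
\label{lem:mean}
For $i<j\le n$, we have $|\E\Psi_{ij}|\le2\eta^2+O(\epsilon)$.
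\end{lemma}

\begin{proof}
By~\eqref{eq:X}, $\Psi_{ij}=\langle X_{ij}f_i,f_j\rangle+O(\epsilon)$.
For every $k>n$, the rotations satisfy $X_{ij}=X_{ik}X_{jk}-X_{jk}X_{ik}$.
They preserve Haar measure, so integration by parts gives
\begin{align*}
  \E\langle X_{ij}f_i,f_j\rangle
  &=\E\langle X_{ik}f_i,X_{jk}f_j\rangle-\E\langle X_{jk}f_i,X_{ik}f_j\rangle\\
  &=\E\langle J_i^{ik},J_j^{jk}\rangle-\E\langle J_i^{jk},J_j^{ik}\rangle .
\end{align*}
The first equality involves only first derivatives, so it extends from smooth to Lipschitz functions by mollification.
The second uses~\eqref{eq:X}, in which the factors $\sigma_j/\sigma_i$ and $\sigma_i/\sigma_j$ cancel.
Average over $k=n+1,\dots,m$, and apply the Cauchy--Schwarz inequality with~\eqref{eq:eta}.
\end{proof}

We recall Hilbert's two inequalities~\cite{hardy}.
All finite sections of the matrices $(1/(a+b+1))_{a,b\ge0}$ and $(1/(a-b))_{a,b\ge0}$, the latter with zero diagonal, have spectral norm at most $\pi$.
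The third lemma is a block form of an inequality of Shields~\cite{shields}.

\begin{lemma}[Triangular Hardy inequality]
\label{lem:hardy}
Let $N$ be square and upper triangular, with blocks $N_{\alpha\beta}$ given by a partition of the indices into consecutive intervals.
Then
\begin{equation*}
  \sum_{\alpha\le\beta}\frac{\|N_{\alpha\beta}\|_F}{\beta-\alpha+1}\le\pi\|N\|_* .
\end{equation*}
\end{lemma}

\begin{proof}
By continuity we may take $N$ invertible.
Choose $R$ upper triangular with $R^\top R=(N^\top N)^{1/2}$, and set $W=NR^{-1}$.
Then $W$ is upper triangular and $\|W\|_F^2=\|R\|_F^2=\|N\|_*$.
Also, $\|N_{\alpha\beta}\|_F\le\sum_{\alpha\le\gamma\le\beta}\|W_{\alpha\gamma}\|_F\|R_{\gamma\beta}\|_F$.
For each $\gamma$, apply Hilbert's first inequality with $a=\gamma-\alpha$ and $b=\beta-\gamma$.
Summing over $\gamma$ with the Cauchy--Schwarz inequality gives the bound $\pi\|W\|_F\|R\|_F$.
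\end{proof}

\subsection{Deriving the Constant}

\begin{proposition}[Spectral optimality]
\label{prop:sharp}
There is an absolute constant $C$ with the following property.
Let $d=\min(n,m-n)\ge3$.
Every compression $F:\R^{n\times m}\to\R^{n\times n}$ satisfies
\begin{equation}
  \Lip(F)\ge\tfrac1\pi\ln d-C\ln\ln d .
  \label{eq:one}
\end{equation}
If $F$ is semialgebraic or invariant, then
\begin{equation}
  \Lip(F)\ge\tfrac2\pi\ln d-C\ln\ln d .
  \label{eq:two}
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $d$ is large and that $\kappa=\Lip(F)\le\ln d$.
Put $p=\lceil\ln^4d\rceil$ and $K=\lfloor d/(p+1)^2\rfloor$.
By Lemma~\ref{lem:deflate} we may replace $n$ by $K(p+1)$, keeping the values of $m-n$ and $d$.
Then
\begin{equation}
  \eta\le\kappa/\sqrt p\le1/\ln d .
  \label{eq:small}
\end{equation}
Set $\Lambda=\sum_{k=2}^K1/k=\ln d-O(\ln\ln d)$.
For indices in $\{1,\dots,K\}$, direct summation gives
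\begin{equation*}
  \sum_{\alpha>\beta}\frac1{\alpha-\beta}=K\Lambda,\qquad
  \sum_{\alpha\le\beta}\frac1{\beta-\alpha+1}\ge K\Lambda .
\end{equation*}

\emph{Separating the two contributions.}
Split $\{1,\dots,n\}$ into $K$ consecutive blocks of size $p+1$.
Let $i_\alpha$ be the first index of block $\alpha$, and let $\mathcal B_\alpha$ contain its other $p$ indices.
Write $\mathcal A=\{i_1,\dots,i_K\}$ and $\mathcal B=\bigcup_\alpha\mathcal B_\alpha$.
Take $z\sim\mathcal N(0,I_n)$ independent of the frame, and define two $\mathcal A\times\mathcal B$ matrices by
\begin{equation*}
  P_{ij}=\langle z,J_i^{ij}\rangle,\qquad P'_{ij}=\langle z,J_i^{ji}\rangle .
\end{equation*}
Let $E,E'$ be $\mathcal A\times\mathcal B$ matrices of spectral norm at most one, and let $\varsigma_i=\pm1$.
Because $\mathcal A$ and $\mathcal B$ are disjoint,
\begin{equation*}
  dM=\sum_{i\in\mathcal A,\,j\in\mathcal B}\varsigma_i\bigl(E_{ij}u_iv_j^\top+E'_{ij}u_jv_i^\top\bigr)
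\end{equation*}
has spectral norm at most one.
For $y=\sum_{i\in\mathcal A}\varsigma_iu_i$, it follows that $y^\top DF(M)[dM]\,z\le\kappa\sqrt K|z|$.
The average of the left side over the signs is $\langle E,P\rangle_F+\langle E',P'\rangle_F$.
Maximizing over $E,E'$ and then taking expectations gives
\begin{equation}
  \E\|P\|_*+\E\|P'\|_*\le\kappa K\sqrt{p+1}.
  \label{eq:split}
\end{equation}

\emph{The direct contribution.}
Let $\zeta_\beta=(\langle z,f_j\rangle)_{j\in\mathcal B_\beta}$.
Given the frame, this is a standard Gaussian vector in $\R^p$, and we write $\mu_p=\E|\zeta_\beta|$.
For every fixed matrix $W$, the Gaussian Poincar\'e inequality gives $\operatorname{Var}|W^\top z|\le\|W\|_2^2$, and hence
\begin{equation}
  \E_z|W^\top z|\ge\|W\|_F-\|W\|_2 .
  \label{eq:gauss}
\end{equation}
In particular, $\mu_p\ge\sqrt p-1$.

For $j\in\mathcal B_\beta$ and $\alpha\ne\beta$, set
\begin{equation*}
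  H_{i_\alpha j}=\frac1{\alpha-\beta}\,\frac{\langle z,f_j\rangle}{|\zeta_\beta|},
\end{equation*}
with zero entries when $\alpha=\beta$.
This is the second Hilbert matrix multiplied by a matrix with orthonormal rows, so $\|H\|_2\le\pi$.
Reflecting $z$ in the hyperplane $f_j^\perp$ shows that only the component of $J_i^{ij}$ along $f_j$ contributes to the following expectation:
\begin{equation*}
  \E_z\bigl[P_{ij}\langle z,f_j\rangle/|\zeta_\beta|\bigr]=\Psi_{ij}\,\mu_p/p .
\end{equation*}
Lemma~\ref{lem:multiplier} applies when $\alpha>\beta$, and Lemma~\ref{lem:mean} when $\alpha<\beta$.
Therefore, as $\epsilon\downarrow0$,
\begin{equation}
\begin{split}
  \pi\,\E\|P\|_*&\ge\E\langle H,P\rangle_F\\
  &\ge K\Lambda(\sqrt p-1)(1-2\eta^2)-o(1).
\end{split}
  \label{eq:P}
\end{equation}
Equations~\eqref{eq:small}, \eqref{eq:split} and~\eqref{eq:P} prove~\eqref{eq:one}.

\emph{The transposed contribution.}
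Now let $F$ be semialgebraic or invariant.
We claim that
\begin{equation}
\begin{aligned}
  \E|J_i^{ji}|&=o(1)&&(j<i),\\
  \E|J_i^{ij}|&\le\eta+o(1)&&(j>i).
\end{aligned}
  \label{eq:hyp}
\end{equation}
If $F$ is invariant, then $X_{ab}f_i=0$, and both statements follow from~\eqref{eq:X}.
If $F$ is semialgebraic, we use~\eqref{eq:limits} and bounded convergence.
The vectors $v_{i+1},\dots,v_m$ are exchangeable given $U,v_1,\dots,v_i$, so $\E|T_iv_j|^2$ is the same for all $j>i$.
By~\eqref{eq:eta}, this common value is at most $\eta^2$, which proves the claim.

For $i<j\le n$, rotate the pairs $(u_i,u_j)$ and $(v_i,v_j)$ simultaneously at unit rate.
The chain rule gives $\dot f_i=J_i^{ij}+J_i^{ji}+O(\epsilon)$.
After time $\pi$, the matrix $M$ has returned to its initial value while $u_i$ has changed sign.
Thus $f_i$ has moved to its antipode along the unit sphere, covering a length of at least $\pi$.
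Invariance of Haar measure gives $\E|\dot f_i|\ge1$, and so by~\eqref{eq:hyp},
\begin{equation}
  \E|J_i^{ji}|\ge1-\eta-o(1)\qquad(i<j\le n).
  \label{eq:speed}
\end{equation}

For $\alpha\le\beta$ and $i=i_\alpha$, let $W$ have columns $J_i^{ji}$, $j\in\mathcal B_\beta$.
The $(\alpha,\beta)$ block of $P'$ is the row vector $z^\top W$.
We have $\|W\|_2\le\kappa$ by~\eqref{eq:op}, and $\|W\|_F\ge p^{-1/2}\sum_{j\in\mathcal B_\beta}|J_i^{ji}|$.
By~\eqref{eq:gauss} and~\eqref{eq:speed}, the expected length of this block is at least $(1-\eta)\sqrt p-\kappa-o(1)$.

Pad $P'$ with zeros to an $n\times n$ matrix, keeping each entry at its position $(i,j)$.
By~\eqref{eq:hyp}, the part below the diagonal has expected nuclear norm $o(1)$.
Lemma~\ref{lem:hardy}, applied to the remaining part, gives
\begin{equation}
  \pi\,\E\|P'\|_*\ge K\Lambda\bigl((1-\eta)\sqrt p-\kappa\bigr)-o(1).
  \label{eq:Pprime}
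\end{equation}
Insert~\eqref{eq:P} and~\eqref{eq:Pprime} into~\eqref{eq:split} and let $\epsilon\downarrow0$.
By~\eqref{eq:small}, we obtain $\pi\kappa\ge2\Lambda(1-O(1/\ln d))$, which is~\eqref{eq:two}.
\end{proof}

For very wide inputs, the additional hypothesis in~\eqref{eq:two} can be removed.

\begin{corollary}[Arbitrary maps]
\label{cor:all}
Let $\kappa^\star(n,m)$ be the infimum of $\Lip(F)$ over all compressions $\R^{n\times m}\to\R^{n\times n}$.
Then, for $n\ge3$,
\begin{equation*}
  \lim_{m\to\infty}\kappa^\star(n,m)=\tfrac2\pi\ln n+O(\ln\ln n).
\end{equation*}
\end{corollary}

\begin{proof}
Restricting to inputs whose last column is zero shows that $\kappa^\star(n,m)$ is nondecreasing in $m$.
Proposition~\ref{prop:upper} bounds it by $\frac2\pi\ln n+O(1)$.

Let $\kappa$ exceed the limit, and choose a $\kappa$-Lipschitz compression $F_m$ for each $m>2n$.
For $M\in\R^{n\times2n}$, define
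\begin{equation*}
  \bar F_m(M)=\E\,F_m\bigl([M\;\;0]V\bigr),
\end{equation*}
with $V$ uniform on $SO(m)$.
This map is $\kappa$-Lipschitz and depends only on $MM^\top$.
A real function on $SO(m)$ that is $1$-Lipschitz for the Frobenius distance has variance $O(1/m)$~\cite[Chapter~5]{meckes}.
Applying this to the $n^2$ entries of the integrand gives $\bar F_m(M)\bar F_m(M)^\top\to MM^\top$.
By the Arzel\`a--Ascoli theorem, a subsequence of $\bar F_m$ converges to an invariant $\kappa$-Lipschitz compression on $\R^{n\times2n}$.
Now apply~\eqref{eq:two} with $d=n$.
\end{proof}

\subsection{Application to a Single Predict Step}

Take $S_{t|t}=I$ in~\eqref{eq:ssm}.
As the parameters vary, $M=[A\;\;G]$ ranges over all of $\R^{n\times(n+s)}$.
Every implementation of the predict step therefore defines a compression $(A,G)\mapsto S_{t+1|t}$.

Already for scalar process noise ($s=1$), Proposition~\ref{prop:frobenius} applies.
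It shows that the root-mean-square sensitivity of a sample $S_{t+1|t}z$, with common random numbers $z\sim\mathcal N(0,I_n)$, is at least $\sqrt2$ in the worst case.
By Proposition~\ref{prop:column}, the spectral sensitivity of any algorithm is at least $\frac1\pi\ln n-O(1)$.
For $s=n$, Propositions~\ref{prop:upper} and~\ref{prop:sharp} identify the optimal spectral sensitivity of an algorithm as $\frac2\pi\ln n+O(\ln\ln n)$.

For a continuous semialgebraic map, the Lipschitz constant equals the supremum of the Jacobian norm, because a generic segment meets its nonsmooth set in finitely many points.
Hence no continuous algorithm has the surrogate $dM\,Q$ as its derivative wherever it is differentiable.
For large $n$, the same holds for any tangent rule with a dimension-free spectral bound.

\section{Conclusion}

We have determined how well conditioned a narrower factor of a Gramian can be.
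The symmetric root is exactly optimal in the Frobenius norm.
Among algorithms, it is optimal within a factor of two in every unitarily invariant norm, and asymptotically optimal in the spectral norm for the predict step with $m=2n$.
Surrogate tangents in the sense of~\cite{corenflos} can avoid these costs because they need not be derivatives of a single map.

Two gaps remain in the spectral norm.
For algorithms with $m=n+1$, and for maps with $m=2n$ that are neither semialgebraic nor invariant, we locate the optimal coefficient of $\ln n$ only between $1/\pi$ and $2/\pi$.
We also do not know whether a non-semialgebraic map can remove a single column with a dimension-free constant.

\begin{thebibliography}{99}

\bibitem{kaminski}
P.~G. Kaminski, A.~E. Bryson, and S.~F. Schmidt, ``Discrete square root filtering: A survey of current techniques,'' \emph{IEEE Trans. Autom. Control}, vol.~16, pp. 727--736, 1971.

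\bibitem{bierman}
G.~J. Bierman, \emph{Factorization Methods for Discrete Sequential Estimation}. Academic Press, 1977.

\bibitem{corenflos}
A.~Corenflos, ``Robust automatic differentiation of square-root Kalman filters via Gramian differentials,'' arXiv:2603.13559, 2026.

\bibitem{araki}
H.~Araki and S.~Yamagami, ``An inequality for Hilbert--Schmidt norm,'' \emph{Commun. Math. Phys.}, vol.~81, pp. 89--96, 1981.

\bibitem{kato}
T.~Kato, ``Continuity of the map $S\to|S|$ for linear operators,'' \emph{Proc. Japan Acad.}, vol.~49, pp. 157--160, 1973.

\bibitem{davies}
E.~B. Davies, ``Lipschitz continuity of functions of operators in the Schatten classes,'' \emph{J. London Math. Soc.}, vol.~37, pp. 148--157, 1988.

\bibitem{kosaki}
H.~Kosaki, ``Unitarily invariant norms under which the map $A\to|A|$ is Lipschitz continuous,'' \emph{Publ. Res. Inst. Math. Sci.}, vol.~28, pp. 299--313, 1992.

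\bibitem{edelman}
A.~Edelman and W.~F. Mascarenhas, ``On Parlett's matrix norm inequality for the Cholesky decomposition,'' \emph{Numer. Linear Algebra Appl.}, vol.~2, pp. 243--250, 1995.

\bibitem{cahill}
J.~Cahill, J.~W. Iverson, and D.~G. Mixon, ``Towards a bilipschitz invariant theory,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~72, 2024.

\bibitem{dries}
L.~van~den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{angelos}
J.~R. Angelos, C.~C. Cowen, and S.~K. Narayan, ``Triangular truncation and finding the norm of a Hadamard multiplier,'' \emph{Linear Algebra Appl.}, vol. 170, pp. 117--135, 1992.

\bibitem{mathias}
R.~Mathias, ``The Hadamard operator norm of a circulant and applications,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~14, pp. 1152--1167, 1993.

\bibitem{gohberg}
I.~C. Gohberg and M.~G. Krein, \emph{Theory and Applications of Volterra Operators in Hilbert Space}. American Mathematical Society, 1970.

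\bibitem{hardy}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd~ed. Cambridge University Press, 1952.

\bibitem{shields}
A.~L. Shields, ``An analogue of a Hardy--Littlewood--Fej\'er inequality for upper triangular trace class operators,'' \emph{Math. Z.}, vol. 182, pp. 473--484, 1983.

\bibitem{meckes}
E.~S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.

\end{thebibliography}

\end{document}
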